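\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cvar}{\mathrm{CVaR}_\alpha}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\XC}{\mathcal{X}}

\title{A Short Regret Analysis of Risk-Averse Learning\\
with Non-Stationary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who faces drifting noise and wants to avoid large losses can
track the minimizer of the Conditional Value at Risk (CVaR) of its cost.
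Wang, Wang, Yi, Zavlanos, Johansson and Hirche gave a zeroth-order
algorithm for this task and bounded its dynamic regret by the Wasserstein
variation of the noise. This paper gives a shorter proof of their
high-probability bounds, for the same algorithm and parameters. Within a
batch, the algorithm takes unbiased stochastic gradient steps on convex
functions that are all uniformly close to one fixed function. Smoothing,
sampling and drift therefore contribute a single additive error, and no
gradient bias has to be controlled. One calculation covers convex and
strongly convex costs. It also shows that, after retuning, the same rates
hold with half the sampling exponent.
\end{abstract}

\section{Introduction}

In online convex optimization, a learner repeatedly chooses an action and
then receives information about its cost \cite{zinkevich}. When the
environment drifts, the natural benchmark is the best action of each
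iteration. The loss against this benchmark, called dynamic regret, can be
sub-linear if the total drift is limited \cite{besbes}.

A risk-averse learner evaluates an action by the upper tail of its cost,
commonly through the Conditional Value at Risk (CVaR) \cite{rockafellar}.
Wang et al.\ \cite{source} studied this objective when only cost values
are observed and the noise distribution moves a total Wasserstein distance
of at most $V_D$ in $T$ iterations. Their algorithm samples a perturbed
action several times and uses the empirical CVaR in a one-point gradient
estimate. Their main results, Theorems~1 and~2 of \cite{source}, bound the
dynamic regret by $\tilde{\mathcal O}(T^{1-p}V_D^p)$. The exponent $p$
depends on a sampling parameter $a>0$ as shown in Table~\ref{tab}.

\subsection{Our Contributions}

We reprove both theorems by one argument, which is shorter for three
reasons.

First, the analysis in \cite{source} treats the update direction as a
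biased gradient of the smoothed CVaR. It bounds the error at every
iteration by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and a union
bound, and carries that error through the descent. We work with a convex
function for which the direction is unbiased. The only estimate then
needed for the empirical distribution is that an indicator has variance at
most $1/4$.

Second, \cite{source} introduces minimizers of the smoothed CVaR for each
iteration and for each batch, and relates them in a separate lemma. We
compare every function in a batch with the CVaR at the start of that
batch. The triangle inequality then accounts for smoothing, sampling and
drift together.

Third, the two learning rates satisfy the same recursion, so the descent
calculation is done once.

Beyond elementary convexity and probability, we use only the one-point
gradient identity and Hoeffding's lemma. The latter controls the
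fluctuation of the random directions, which \cite{source} treats in
expectation. Since the sampling error is no longer divided by the
smoothing radius, the proof also allows the larger exponents in the last
column of Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Order of regret: the exponent $p$ in $T^{1-p}V_D^p$}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Cost & Parameters of \cite{source} & Retuned parameters\\
\midrule
Convex & $\min\{\frac{a}{4+a},\frac15\}$
       & $\min\{\frac{a}{2+a},\frac15\}$\\[4pt]
Strongly convex & $\min\{\frac{a}{4+a},\frac14\}$
       & $\min\{\frac{a}{2+a},\frac14\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The gradient-error analysis of \cite{source} follows the work on
risk-averse games in \cite{games}, and is used again for varying risk
levels in \cite{levels}. The surrogate that replaces it here is known.
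Levy, Carmon, Duchi and Sidford \cite{levy} analyze first-order mini-batch
methods through the expected empirical CVaR, and bound its bias with a
better dependence on the risk level than we need. Closest to this paper,
Wang, Huang, Xu and Johansson \cite[Eq.~(34)]{distributed} observe that
the one-point estimate is unbiased for the smoothed version of this
function. They use this to prove last-iterate convergence in a stationary
distributed problem, while their error bounds still contain the sampling
error divided by the smoothing radius. Our contribution is to base the
whole dynamic regret analysis on the surrogate.

The remaining tools are standard. One-point estimates on a shrunken domain
come from \cite{flaxman}, and the telescoping argument from
\cite{zinkevich,hazan}. Batching under a variation budget, including
comparison with the first minimizer of a batch, appears in
\cite[Proposition~2]{besbes}. Estimating the CVaR error by the $L^1$
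distance between distribution functions is the approach of \cite{bhat}.
Absorbing martingale noise by strong convexity is used in
\cite{kakade,harvey}.

\subsection{Outlines}

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main}
proves the regret bounds, and Section~\ref{sec:conclusions} concludes. The
Appendix proves the two lemmas.

\noindent\textbf{Notations:}
The Euclidean norm is $\|\cdot\|$, with unit ball $\mathbb B$ and unit
sphere $\mathbb S$ in $\mathbb R^d$. Projection onto a closed convex set
$A$ is $\PC_A$, and $y_+=\max\{y,0\}$. A function $h$ is $m$-strongly
convex if $h-\frac m2\|\cdot\|^2$ is convex; we allow $m=0$. The symbol
$\tilde{\mathcal O}$ suppresses constants and powers of $\ln T$.

\section{Problem formulation}\label{sec:problem}

Actions lie in a compact convex set $\XC\subset\mathbb R^d$ of diameter
$D_x$, with $r\mathbb B\subseteq\XC$ for some $r>0$. The noise takes
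values in a metric space $\Xi$. The cost $J:\XC\times\Xi\to\mathbb R$
satisfies $|J|\le U$.

\subsection{CVaR}

For $\alpha\in(0,1]$, the mean of the worst $\alpha$-fraction of a bounded
random variable $Y$ has the two usual expressions
\begin{align}
\cvar[Y]&=\min_{v\in\mathbb R}\big\{v+\alpha^{-1}\E(Y-v)_+\big\}
\label{eq:min}\\
&=\max\big\{\E[wY]:\ 0\le w\le1/\alpha,\ \E w=1\big\}.
\label{eq:max}
\end{align}
They agree because $\E[wY]=v+\E[w(Y-v)]\le v+\alpha^{-1}\E(Y-v)_+$.
Equality holds when $v$ is a $(1-\alpha)$-quantile and $w$ equals
$1/\alpha$ on $\{Y>v\}$, zero on $\{Y<v\}$, and a constant making
$\E w=1$ on $\{Y=v\}$. For a distribution $\DC$ on $\Xi$, write
$C_\DC(x)=\cvar[J(x,\xi)]$ with $\xi\sim\DC$.

\subsection{Non-stationary distribution}

The noise at iteration $t$ has distribution $\DC_t$, where
$\DC_1,\dots,\DC_T$ is a fixed unknown sequence. Its drift is measured by
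the Wasserstein distance in dual form,
\[
W_1(\DC,\DC')=\sup\big\{|\E_\DC\psi-\E_{\DC'}\psi|:\
\psi\text{ is bounded and $1$-Lipschitz on }\Xi\big\}.
\]

\subsection{Problem statement}

Put $C_t=C_{\DC_t}$, and let $x_t^*$ minimize $C_t$ on $\XC$. The dynamic
regret of the played actions $\hat x_1,\dots,\hat x_T$ is
\[
\DR(T)=\sum_{t=1}^T\big(C_t(\hat x_t)-C_t(x_t^*)\big).
\]

\begin{assumption}\label{as:convex}
Each function $J(\cdot,\xi)$ is convex.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $J(\cdot,\xi)$ is $L_0$-Lipschitz, and each $J(x,\cdot)$ is
$L_1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:budget}
$\sum_{t=2}^T W_1(\DC_{t-1},\DC_t)\le V_D$, where $V_D>0$.
\end{assumption}

Lipschitz continuity in $\xi$ is not listed among the assumptions of
\cite{source}. It is used there, with $L_1=L_0$, when Lemma~6 of that
paper is applied to $J(x,\cdot)$. The theorems are false if it is simply
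omitted.

\begin{example}
Let $\XC=[-1,1]$, $\Xi=\mathbb R$ and
$J(x,\xi)=x^2/2+x\operatorname{sgn}\xi$. Let $\DC_t$ be the point mass at
$\pm1/(2T)$, so that $V_D=1$ is a valid budget. If the signs are
independent and uniform, $\hat x_t$ is independent of the $t$-th sign, and
each iteration has expected regret at least $1/2$. Hence some fixed sign
sequence gives $\E\,\DR(T)\ge T/2$. Since $\DR(T)\le2T$, the regret for
that sequence exceeds $T/4$ with probability at least $1/7$.
\end{example}

\section{Main Result}\label{sec:main}

We first recall the algorithm of \cite{source}. The horizon is cut into
$s=\lceil T/\Delta_T\rceil$ consecutive batches $\TC_1,\dots,\TC_s$ of
length $\Delta_T$, the last possibly shorter. If $t$ is the $\tau$-th
iteration of its batch, the learner uses the learning rate
$\eta_t=\sigma(\tau)$ and draws $n_t=\phi(\tau)$ samples, where
\begin{equation}\label{eq:sampling}
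\sum_{\tau=1}^{\Delta_T}\phi(\tau)^{-1/2}\le c\,\Delta_T^{1-a/2}
\end{equation}
for constants $a,c>0$. As in \cite{source}, the algorithm requires
$1<\Delta_T\le T$ and a smoothing radius $0<\delta<r$. Its iterates lie in
$\XC^\delta=(1-\delta/r)\XC$, and convexity gives
$\XC^\delta+\delta\mathbb B\subseteq\XC$.

\begin{algorithm}[ht]
\caption{The restarted risk-averse learner of \cite{source}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1\in\XC^\delta$
\FOR{$t=1,\dots,T$}
\STATE Draw $u_t$ uniformly from $\mathbb S$ and set
       $\hat x_t=x_t+\delta u_t$
\STATE Observe $J(\hat x_t,\xi_t^i)$ for fresh independent samples
       $\xi_t^1,\dots,\xi_t^{n_t}\sim\DC_t$
\STATE Set $\hat g_t=\frac d\delta\cvar[\hat F_t]\,u_t$, where $\hat F_t$
       is the empirical distribution of these costs
\STATE Set $x_{t+1}=\PC_{\XC^\delta}(x_t-\eta_t\hat g_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

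With the batch length rounded up to an integer, all four parameter choices
in \cite{source} have the form
\begin{equation}\label{eq:parameters}
\delta=(V_D/T)^p,\qquad \Delta_T=\big\lceil(T/V_D)^{1-p}\big\rceil,
\qquad 0<p\le\frac{a}{2+a}.
\end{equation}
The target rate is thus $\delta T=T^{1-p}V_D^p$. Since $\Delta_T>1$, we
have $\delta<1$, and \eqref{eq:parameters} gives
\begin{equation}\label{eq:relations}
\delta^{-(1-p)/p}\le\Delta_T\le T,\qquad
\Delta_T^{-a/2}\le\delta,\qquad
\Delta_TV_D\le2\delta T,\qquad
s\le2T/\Delta_T.
\end{equation}

Two lemmas are needed, both proved in the Appendix. In each,
Assumption~\ref{as:lip} holds and every $J(\cdot,\xi)$ is $m$-strongly
convex for some $m\ge0$.

\begin{lemma}\label{lem:cvar}
Let $\DC,\DC'$ be distributions on $\Xi$, and let $x\in\XC$.
\begin{enumerate}
\item $C_\DC$ is $m$-strongly convex and $L_0$-Lipschitz, and
$|C_\DC|\le U$.
\item $|C_\DC(x)-C_{\DC'}(x)|\le(L_1/\alpha)W_1(\DC,\DC')$.
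\item If $\hat\DC$ is the empirical distribution of $n$ independent
samples from $\DC$, then
$\E|C_{\hat\DC}(x)-C_\DC(x)|\le U/(\alpha\sqrt n)$.
\end{enumerate}
\end{lemma}

Let $\hat\DC_t$ be the empirical distribution of
$\xi_t^1,\dots,\xi_t^{n_t}$. The number $\cvar[\hat F_t]$ computed by the
algorithm is exactly the value of the convex function $C_{\hat\DC_t}$ at
$\hat x_t$. Following \cite{levy,distributed}, we therefore define the
deterministic surrogate
\[
f_t(x)=\E\,C_{\hat\DC_t}(x+\delta\nu),\qquad x\in\XC^\delta,
\]
where the expectation is over the samples and an independent $\nu$ uniform
in $\mathbb B$. Write $\E_t$ for expectation given everything drawn before
iteration $t$.

\begin{lemma}\label{lem:surrogate}
On $\XC^\delta$, the function $f_t$ is $m$-strongly convex and
$|f_t-C_t|\le L_0\delta+U/(\alpha\sqrt{n_t})$. Moreover,
$\E_t\hat g_t=\nabla f_t(x_t)$ and $\|\hat g_t\|\le G:=dU/\delta$.
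\end{lemma}

The regret bounds involve the constant $K=L_0D_x/r+2(cU+L_1)/\alpha$.

\subsection{Convex case}

\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{as:convex}--\ref{as:budget}, run
Algorithm~\ref{alg} with \eqref{eq:sampling}, \eqref{eq:parameters},
$p\le1/5$ and $\eta_t=\delta^3$. For every $\gamma\in(0,1)$, with
probability at least $1-\gamma$,
\[
\DR(T)\le\Big[4K+(D_x^2+d^2U^2)\big(1+\sqrt{\ln(1/\gamma)}\big)\Big]
T^{1-p}V_D^p.
\]
In particular, both parts of \cite[Theorem~1]{source} hold:
\begin{enumerate}
\item For $a\le1$, the choice $p=\frac a{4+a}$ gives
$\DR(T)=\tilde{\mathcal O}(T^{\frac4{4+a}}V_D^{\frac a{4+a}})$ with high
probability.
\item For $a>1$, the choice $p=\frac15$ gives
$\DR(T)=\tilde{\mathcal O}(T^{\frac45}V_D^{\frac15})$ with high
probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $m=0$. We keep $m$ in the formulas because Steps~1--3 will be reused.
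Those steps do not use $p\le1/5$, and they require of the learning rate
only that
\begin{equation}\label{eq:rate}
1/\sigma(\tau+1)=1/\sigma(\tau)+m,\qquad 1/\sigma(1)\ge m.
\end{equation}

\emph{Step 1: one function per batch.}
Let $h_j$ be the function $C_t$ at the first iteration of $\TC_j$, and let
$z_j$ minimize $h_j$ on $\XC^\delta$. Both are deterministic. Let $V_j$ be
the sum of $W_1(\DC_{t-1},\DC_t)$ over consecutive iterations within
$\TC_j$, so that $\sum_jV_j\le V_D$. For $t\in\TC_j$, put
\[
\varepsilon_t=\frac{L_0D_x\delta}{r}+\frac{U}{\alpha\sqrt{n_t}}
+\frac{L_1V_j}{\alpha}.
\]
By \eqref{eq:sampling} and \eqref{eq:relations},
$\sum_t\varepsilon_t\le K\delta T$. Since $D_x\ge r$, the two lemmas give
\begin{equation}\label{eq:close}
|C_t-h_j|\le L_1V_j/\alpha\ \text{ on }\XC,\qquad
|f_t-h_j|\le\varepsilon_t\ \text{ on }\XC^\delta.
\end{equation}
Lipschitz continuity gives $h_j(\hat x_t)\le h_j(x_t)+L_0\delta$ and
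$h_j(z_j)\le h_j((1-\delta/r)x_t^*)\le h_j(x_t^*)+L_0D_x\delta/r$. Hence
$C_t(\hat x_t)-C_t(x_t^*)\le h_j(x_t)-h_j(z_j)+2\varepsilon_t$, and
\begin{equation}\label{eq:reduction}
\DR(T)\le\RC+2K\delta T,\qquad
\RC:=\sum_{j=1}^s\sum_{t\in\TC_j}\big(h_j(x_t)-h_j(z_j)\big).
\end{equation}

\emph{Step 2: descent.}
For $t\in\TC_j$, put $\rho_t=\|x_t-z_j\|$ and
$Z_t=\langle\hat g_t,x_t-z_j\rangle$, and let $M_t=\E_tZ_t-Z_t$.
Projection does not increase the distance to $z_j$, so
$\|x_{t+1}-z_j\|^2\le\rho_t^2-2\eta_tZ_t+\eta_t^2G^2$. Using
\eqref{eq:close}, Lemma~\ref{lem:surrogate} and this inequality in turn,
\begin{align*}
h_j(x_t)-h_j(z_j)-2\varepsilon_t
&\le f_t(x_t)-f_t(z_j)\le\E_tZ_t-\frac m2\rho_t^2\\
&\le\Big(\frac1{\eta_t}-m\Big)\frac{\rho_t^2}{2}
-\frac{\|x_{t+1}-z_j\|^2}{2\eta_t}+\frac{\eta_tG^2}{2}+M_t.
\end{align*}
By \eqref{eq:rate}, the squared distances telescope within each batch.
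There are at most $2T/\Delta_T$ batches, so
\begin{equation}\label{eq:descent}
\RC\le2K\delta T+\frac T{\Delta_T}
\bigg[\Big(\frac1{\sigma(1)}-m\Big)D_x^2
+G^2\sum_{\tau=1}^{\Delta_T}\sigma(\tau)\bigg]+\sum_{t=1}^TM_t.
\end{equation}

\emph{Step 3: noise.}
Hoeffding's lemma \cite{hoeffding} states that
$\E e^{\lambda(\E Z-Z)}\le e^{\lambda^2b^2/2}$ whenever $|Z|\le b$ and
$\lambda\in\mathbb R$. Here $|Z_t|\le G\rho_t$, and $\rho_t$ is determined
before iteration $t$. Successive conditioning therefore gives
$\E\exp\sum_t(\lambda M_t-\lambda^2G^2\rho_t^2/2)\le1$. Fix $\kappa>0$ and
take $\lambda=\kappa/G^2$. By Markov's inequality, with probability at
least $1-\gamma$,
\begin{equation}\label{eq:noise}
\sum_{t=1}^TM_t\le\frac\kappa2\sum_{t=1}^T\rho_t^2
+\frac{G^2}{\kappa}\ln\frac1\gamma.
\end{equation}

\emph{Step 4: parameters.}
As $p\le1/5$, \eqref{eq:relations} gives $\delta^{-4}\le\Delta_T\le T$.
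With $\sigma\equiv\delta^3$, the middle term of \eqref{eq:descent} is thus
at most $(D_x^2+d^2U^2)\delta T$. Take $\kappa=\delta\sqrt{\ln(1/\gamma)}$.
Since $\rho_t\le D_x$ and $\delta^{-3}\le\delta T$, the right side of
\eqref{eq:noise} is at most $(D_x^2+d^2U^2)\delta T\sqrt{\ln(1/\gamma)}$.
The claim now follows from \eqref{eq:reduction}.
\end{proof}

\begin{remark}
Sampling costs $\mathcal O(n_t^{-1/2})$ per iteration here, against
$\tilde{\mathcal O}(\delta^{-1}n_t^{-1/2})$ in \cite{source}. This is why
$p$ may be as large as $a/(2+a)$. The rate $T^{4/5}V_D^{1/5}$ is therefore
reached at $a=1/2$, rather than at $a=1$.
\end{remark}

\subsection{Strongly convex case}

Curvature changes only the last step of the proof.

\begin{assumption}\label{as:strong}
There is $m>0$ such that each $J(\cdot,\xi)$ is $m$-strongly convex.
\end{assumption}

\begin{theorem}\label{thm:strong}
Under Assumptions~\ref{as:lip}--\ref{as:strong}, run Algorithm~\ref{alg}
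with \eqref{eq:sampling}, \eqref{eq:parameters}, $p\le1/4$ and
$\sigma(\tau)=1/(m\tau)$. For every $\gamma\in(0,1)$, with probability at
least $1-\gamma$,
\[
\DR(T)\le\Big[6K+\frac{2d^2U^2}{m}\ln\frac{eT}{\gamma^2}\Big]T^{1-p}V_D^p.
\]
In particular, both parts of \cite[Theorem~2]{source} hold:
\begin{enumerate}
\item For $a\le\frac43$, the choice $p=\frac a{4+a}$ gives
$\DR(T)=\tilde{\mathcal O}(T^{\frac4{4+a}}V_D^{\frac a{4+a}})$ with high
probability.
\item For $a>\frac43$, the choice $p=\frac14$ gives
$\DR(T)=\tilde{\mathcal O}(T^{\frac34}V_D^{\frac14})$ with high
probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The learning rate satisfies \eqref{eq:rate}, so
\eqref{eq:reduction}--\eqref{eq:noise} apply. Because $z_j$ minimizes the
$m$-strongly convex function $h_j$ on $\XC^\delta$, we have
$\frac m2\rho_t^2\le h_j(x_t)-h_j(z_j)$. With $\kappa=m/2$, the first term
on the right of \eqref{eq:noise} is therefore at most $\RC/2$. Also
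$1/\sigma(1)=m$ and $\sum_\tau\sigma(\tau)\le\ln(eT)/m$. Thus, with
probability at least $1-\gamma$, \eqref{eq:descent} yields
\[
\frac{\RC}{2}\le2K\delta T
+\frac{G^2}{m}\Big(\frac T{\Delta_T}\ln(eT)+2\ln\frac1\gamma\Big).
\]
As $p\le1/4$, \eqref{eq:relations} gives $\delta^{-3}\le\Delta_T\le T$, so
$G^2\le G^2T/\Delta_T\le d^2U^2\delta T$. Substitution into
\eqref{eq:reduction} finishes the proof.
\end{proof}

\begin{remark}
The rate $T^{3/4}V_D^{1/4}$ is reached at $a=2/3$, rather than at $a=4/3$.
For fixed $\gamma$, the bounds in both theorems are sub-linear when
$V_D=\mathcal O(T^\beta)$ with $\beta<1$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The regret bounds of \cite{source} follow from the usual analysis of
stochastic gradient descent, applied to the smoothed expected empirical
CVaR. Smoothing, finite sampling and distribution drift enter through the
uniform approximation \eqref{eq:close}. The same proof handles convex and
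strongly convex costs, and halves the sampling exponent needed for each
rate.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cvar}]
1) By \eqref{eq:max}, $C_\DC$ is the maximum of the weighted averages
$x\mapsto\E_\DC[w(\xi)J(x,\xi)]$ over a set of weights that does not
depend on $x$. Averages and maxima preserve all three properties.

2) For each $v$, the function $(J(x,\cdot)-v)_+$ is bounded and
$L_1$-Lipschitz. The objectives in \eqref{eq:min} for $\DC$ and $\DC'$
thus differ by at most $(L_1/\alpha)W_1(\DC,\DC')$ at every $v$, and so do
their minima.

3) Let $F$ and $\hat F$ be the distribution functions of $J(x,\xi)$ under
$\DC$ and $\hat\DC$. Since
$\E(Y-v)_+=\int_v^\infty\mathbb P(Y>y)\,dy$, the same comparison of minima
gives
\[
|C_{\hat\DC}(x)-C_\DC(x)|\le\frac1\alpha\int_{-U}^U|\hat F(y)-F(y)|\,dy.
\]
Now $\hat F(y)$ averages $n$ independent indicators of mean $F(y)$. Its
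variance is at most $1/(4n)$, so $\E|\hat F(y)-F(y)|\le1/(2\sqrt n)$.
Integrating over $y$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Let $H(x)=\E\,C_{\hat\DC_t}(x)$ for $x\in\XC$. By Lemma~\ref{lem:cvar},
$H$ is $m$-strongly convex, $L_0$-Lipschitz and within
$U/(\alpha\sqrt{n_t})$ of $C_t$. Its average $f_t(x)=\E H(x+\delta\nu)$ is
then $m$-strongly convex and within $L_0\delta$ of $H$. The bound on
$\|\hat g_t\|$ follows from $|C_{\hat\DC_t}|\le U$.

The one-point gradient identity \cite{flaxman}, a form of the divergence
theorem, states that for Lipschitz $H:\mathbb R^d\to\mathbb R$ the ball
average is differentiable, with
\[
\nabla_x\,\E H(x+\delta\nu)=\frac d\delta\,\E[H(x+\delta u)u],
\qquad u\text{ uniform on }\mathbb S.
\]
We apply it to the extension $H\circ\PC_\XC$, which leaves $f_t$ unchanged
on $\XC^\delta$. The samples at iteration $t$ are independent of $u_t$ and
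of the past. Averaging over them first gives
\[
\E_t\hat g_t=\frac d\delta\,\E_t[H(x_t+\delta u_t)u_t]=\nabla f_t(x_t).
\qedhere
\]
\end{proof}

\end{document}
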